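# Sharp Convergence Thresholds for Direct Search with Blockwise Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study direct search with forcing function $c\alpha^p$ when a fixed positive spanning set is split into $m$ blocks. Each block has its own step size, multiplied by $\gamma>1$ after a success and by $\theta\in(0,1)$ after a failure. For objectives that are bounded below and have Lipschitz gradients, we prove that $\liminf_k\|\nabla f(x_k)\|=0$ if $\gamma\theta^{m-2}\ge1$. This condition is sharp. Whenever it fails, there is a coercive $C^\infty$ objective on which the method with one block per coordinate stays away from stationarity, from an open set of starting points and under every polling order. For $p=2$, coordinate blocks, and a sufficiently large Lipschitz constant, we also determine the worst-case complexity, which changes at a second threshold, $\gamma\theta^{m-1}=1$. With $\gamma=2$ and $\theta=1/2$, it is $\Theta(\epsilon^{-2})$, $\Theta(\epsilon^{-4})$, and $\exp(\Theta(\epsilon^{-2}))$ in dimensions one, two, and three. From dimension four on, the method can fail to converge.

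**Keywords:** derivative-free optimization, blockwise direct search, sufficient decrease, non-convergence, worst-case complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth but only its values are accessible. Direct-search methods [4, 6, 11] approach (1.1) by comparing function values along a set of directions. Their standard theory assumes that all directions share one step size. Since different variables may need very different steps, it is natural to give each variable, or each block of directions, a step size of its own. We determine when the resulting method converges.

**Step-size rules and known convergence results.** With a single step size, sufficient decrease yields $\liminf_k\|\nabla f(x_k)\|=0$ [11]. With a quadratic forcing function, the gradient norm falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations [18]. Neither result restricts the expansion factor $\gamma\ge1$ or the contraction factor $\theta\in(0,1)$.

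Separate multiplicative step sizes go back at least to Rosenbrock [17]. They also appear in adaptive coordinate descent [13] and in the blockwise direct-search solver of Li and Zhang [12], from which we take the basic framework. Related methods with convergence guarantees use further devices. Lucidi and Sciandrone [14] use line searches. Brilli, Kimiaei, Liuzzi, and Lucidi [2] obtain an $O(\epsilon^{-2})$ bound using line searches and keeping every trial step above a fixed fraction of the largest one. For the plain rule with independent step sizes, we know of no earlier convergence theorem or counterexample.

The closest negative results are Powell's cycling examples for coordinate descent with exact line searches [16] and Audet's examples for pattern search [1].

**Recent developments.** Huang and Zhang [9] proved that a single step size with $\gamma>1$ gives the full limit $\lim_k\|\nabla f(x_k)\|=0$. They exploit the geometric growth of the step size in regions where the gradient is large, and this observation is our starting point. Thresholds involving $\gamma$ and $\theta$ are known for probabilistic direct search [7, 10], where the directions may miss descent altogether. Non-monotone variants are analyzed in [5].

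**Contribution.** We consider $m$ fixed blocks whose union is a positive spanning set, all polled at every iteration, with forcing function $c\alpha^p$ and $\gamma>1$. The objective is bounded below and has a Lipschitz gradient. The table gives the worst-case number of iterations needed to reach $\|\nabla f(x_k)\|\le\epsilon$ when $p=2$.

| Parameters | Worst case | Case $\gamma=2$, $\theta=1/2$ |
|---|---|---|
| $\gamma\theta^{m-1}>1$ | $\Theta(\epsilon^{-2})$ | $m=1$ |
| $\gamma\theta^{m-1}=1$ | $\Theta(\epsilon^{-4})$ | $m=2$ |
| $\gamma\theta^{m-1}<1\le\gamma\theta^{m-2}$ | $\exp(\Theta(\epsilon^{-2}))$ | $m=3$ |
| $\gamma\theta^{m-2}<1$ | infinite for small $\epsilon$ | $m\ge4$ |

The upper bounds hold for all such blocks. The lower bounds use one block per coordinate and a function class with sufficiently large constants. The threshold between convergence and non-convergence is the same for every $p>1$. All of these results hold for every polling order, so reshuffling the blocks at random does not help.

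We also show that the full limit of [9] can fail, along unbounded iterates, for every $m\ge2$. For convex objectives, in contrast, every limit point is a minimizer, whatever $m$, $\gamma>1$, and $\theta$ are.

**Organization.** The method is specified in Section 2, and elementary estimates follow in Section 3. Section 4 proves the convergence threshold (Theorem 4.1) and the complexity bounds (Theorem 4.2). Section 5 treats the full limit, and Section 6 lists open questions.

## 2 Framework and assumptions of the algorithm

---

**Algorithm 2.1** Blockwise direct search based on sufficient decrease

The inputs are direction sets $\mathcal D^1,\dots,\mathcal D^m$, a point $x_0$, numbers $\alpha_0>0$, $\theta\in(0,1)$, $\gamma>1$, and a forcing function $\rho$. Put $\alpha_0^i=\alpha_0$ for all $i$. Iteration $k=0,1,\dots$ has three steps.

1. Set $x=x_k$ and choose an order of the blocks.
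2. For each block $i$ in that order, look for $d\in\mathcal D^i$ with
$$f(x)-f(x+\alpha_k^id)>\rho(\alpha_k^i).\tag{2.1}$$
If there is one, replace $x$ by $x+\alpha_k^id$ and set $\alpha_{k+1}^i=\gamma\alpha_k^i$. If there is none, set $\alpha_{k+1}^i=\theta\alpha_k^i$.
3. Set $x_{k+1}=x$.

---

We call an iteration a *sweep*. The test of one block is a *poll*, which either succeeds or fails. A *run* is a sequence generated by any choice of orders and accepted directions.

**Assumption 2.1.** *Each $\mathcal D^i$ is a nonempty finite set of unit vectors. Their union $\mathcal D$ has cosine measure $\kappa=\min_{\|v\|=1}\max_{d\in\mathcal D}d^{\mathsf T}v>0$.*

**Assumption 2.2.** *We have $\rho(\alpha)=c\alpha^p$, where $c>0$ and $p>1$.*

**Remark 2.1.** For $m=1$, Algorithm 2.1 is the method of [9] with a fixed direction set. By *coordinate blocks* we mean $m=n$ and $\mathcal D^i=\{e_i,-e_i\}$. A sweep makes between $m$ and $\sum_i|\mathcal D^i|$ trials, so the orders in $\epsilon$ below also apply to the number of trials.

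## 3 Preliminary results

We impose the usual conditions on $f$.

**Assumption 3.1.** *The function $f$ is continuously differentiable, and $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.*

**Assumption 3.2.** *The gradient $\nabla f$ is $L$-Lipschitz for some $L>0$.*

Throughout the paper,
$$a=\log\gamma,\qquad b=-\log\theta.$$
The *depth* of block $i$ is $-\log\alpha_k^i$. A success lowers it by $a$, and a failure raises it by $b$. The first two lemmas adapt standard estimates to blocks.

**Lemma 3.1.** *Under Assumptions 2.2 and 3.1, every run satisfies*
$$\sum_{k\ge0}\sum_{i=1}^m(\alpha_k^i)^p\le A^p,\qquad\text{where}\quad A^p=\frac{m\alpha_0^p+\gamma^p\Delta/c}{1-\theta^p}.$$
*In particular, all step sizes are at most $A$ and tend to zero.*

**Proof.** The update rule and (2.1) give
$$\sum_i(\alpha_{k+1}^i)^p\le\theta^p\sum_i(\alpha_k^i)^p+\frac{\gamma^p}{c}\,[f(x_k)-f(x_{k+1})].$$
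Sum over $k<K$, rearrange, and let $K\to\infty$. □

Define $g^i(x)=\max_{d\in\mathcal D^i}[-d^{\mathsf T}\nabla f(x)]$. Each $g^i$ is $L$-Lipschitz, and $\max_ig^i(x)\ge\kappa\|\nabla f(x)\|$.

**Lemma 3.2.** *Under Assumptions 2.1, 2.2, and 3.2, let $\mu>0$ and $\delta=\min\{\mu/L,(\mu/c)^{1/(p-1)}\}$. If $g^i(\bar x)\ge3\mu$ and $\|x-\bar x\|\le\delta$, then a poll of block $i$ at $x$ with step size $\alpha\le\delta$ succeeds.*

**Proof.** We have $g^i(x)\ge2\mu$. Hence some direction decreases $f$ by at least $2\mu\alpha-L\alpha^2/2>\mu\alpha\ge c\alpha^p$. □

The *slope* in a direction will mean the rate at which $f$ decreases in that direction. Our examples repeatedly use the following form of (2.1):

$$\text{a step of length }\alpha\text{ is acceptable}\iff\text{the mean slope along it exceeds }c\alpha^{p-1}.\tag{3.1}$$

The next lemma converts distances into numbers of sweeps.

**Lemma 3.3.** *Let $\beta>0$. Follow one block for $K$ consecutive sweeps. Let $\alpha$ be its step size at the start and $\ell$ the total length of its accepted steps.*

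*(a) Suppose that every poll with step size below $\beta$ succeeds. Then the final step size is at least $\min\{\gamma^K\alpha,\theta\beta\}$, and*
$$K\le C\,(1+|\log(\alpha/\beta)|+\ell/\beta).$$

*(b) Suppose that $\beta$ is an integer power of $\theta$ and that a poll succeeds exactly when its step size is below $\beta$. Then, for every $\eta>0$,*
$$|K-\ell/(\nu\beta)|\le\eta K+C_\eta\,(1+|\log(\alpha/\beta)|).$$

*The constants $C$ and $\nu>0$ depend only on $\alpha_0,\gamma,\theta$, and $C_\eta$ depends also on $\eta$.*

**Proof.** (a) A step size below $\beta$ is multiplied by $\gamma$, and any other is followed by one of at least $\theta\beta$. This gives the first claim. After $O(1+|\log(\alpha/\beta)|)$ sweeps, a success of length at least $\theta\beta$ occurs, and all later accepted steps are also at least that long. A success of length $s\ge\theta\beta$ is followed by at most $1+\max\{0,\log(\gamma s/\beta)\}/b$ consecutive failures. Together they occupy $O(s/\beta)$ sweeps. Summing over the successes proves the bound.

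(b) Let $\zeta$ be the logarithm of the ratio of the current step size to $\beta$. The distance moved in a sweep is $\beta e^\zeta\mathbf 1_{\zeta<0}$. After $O(1+|\log(\alpha/\beta)|)$ sweeps, $\zeta$ enters $[-b,a)$. From then on it evolves by rotation through $a$ modulo $a+b$.

Since $\zeta\in\log\alpha_0+a\mathbb Z+b\mathbb Z$, it lies on the orbit of $\log\alpha_0$ under this rotation. The averages of $e^\zeta\mathbf 1_{\zeta<0}$ along that orbit converge to a number $\nu>0$, uniformly in the starting point. This follows from periodicity if $a/b$ is rational, and from Weyl's equidistribution theorem otherwise. □

## 4 Main results

We state the two theorems in Section 4.1. Sections 4.2–4.4 supply the upper bounds, the lower bounds, and the non-convergent example. Section 4.5 assembles them.

### 4.1 Main theorems and proof strategy

**Theorem 4.1.** *Consider Algorithm 2.1 under Assumptions 2.1 and 2.2.*

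*(a) If $\gamma\theta^{m-2}\ge1$ and Assumptions 3.1 and 3.2 hold, then every run satisfies $\liminf_k\|\nabla f(x_k)\|=0$.*

*(b) If $\gamma\theta^{m-2}<1$ and the blocks are coordinate blocks, then there are a coercive $f\in C^\infty(\mathbb R^m)$ with Lipschitz gradient and a nonempty open set $X_0$ such that every run starting in $X_0$ satisfies $\inf_k\|\nabla f(x_k)\|>0$.*

Let $K_\epsilon=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}$. Fix the inputs of the algorithm and the constants $L$ and $\Delta$. Let $\mathcal K(\epsilon)$ be the supremum of $K_\epsilon$ over all runs on all functions satisfying Assumptions 3.1 and 3.2.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2 with $p=2$, we have, as $\epsilon\to0$,*
$$\mathcal K(\epsilon)=\begin{cases}O(\epsilon^{-2})&\text{if }\gamma\theta^{m-1}>1,\\ O(\epsilon^{-4})&\text{if }\gamma\theta^{m-1}=1,\\ \exp(O(\epsilon^{-2}))&\text{if }\gamma\theta^{m-1}<1\le\gamma\theta^{m-2}.\end{cases}$$
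*For coordinate blocks and $L\ge L_0$, where $L_0$ depends only on $c$ and $\theta$, each $O$ can be replaced by $\Theta$.*

When the gradient is large and the steps are small, at least one block succeeds in each sweep. The product of all step sizes is then multiplied by at least $\gamma\theta^{m-1}$, which explains one threshold.

The other threshold comes from the block with the largest step size. If that block has a good descent direction, it keeps succeeding until its step is no longer small, and this can happen only finitely often. Otherwise some other block succeeds, so the product of the $m-1$ smallest step sizes is multiplied by at least $\gamma\theta^{m-2}$. The examples show that neither count can be improved.

### 4.2 Leading blocks and upper bounds

All four assumptions are in force in this subsection. Fix $\epsilon>0$ and a finite $K\le K_\epsilon$, and consider only sweeps $k<K$. Put $\mu=\kappa\epsilon/4$, take $\delta$ from Lemma 3.2, and write $\bar\alpha_k=\max_i\alpha_k^i$. Constants denoted by $C$ depend only on $m,\gamma,\theta$.

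Call sweep $k$ *small* if $\bar\alpha_k\le(\gamma-1)\delta/(m\gamma)$, and *large* otherwise. By Lemma 3.1, the number of large sweeps is at most
$$N=\left\lceil\left(\frac{m\gamma A}{(\gamma-1)\delta}\right)^p\right\rceil.\tag{4.1}$$

Block $i$ is *steep* at $k$ if $g^i(x_k)\ge3\mu$. It is a *leader* at $k$ if $\alpha_k^i=\bar\alpha_k$. A small sweep $k$ travels less than $\delta$, which has two consequences.

**(S1)** Every block that is steep at $k$ or at $k+1$ succeeds in sweep $k$, by Lemma 3.2.

**(S2)** Some block is steep at both $k$ and $k+1$, since $\max_ig^i(x_k)\ge4\mu$.

We use two nonnegative potentials,
$$U_k=\sum_{i=1}^m\log\frac A{\alpha_k^i},\qquad\Psi_k=U_k-\log\frac A{\bar\alpha_k}.$$
We always have $U_{k+1}\le U_k+mb$. If $m\ge2$, then also $U_k\le2\Psi_k$.

The first lemma applies the geometric-growth observation of [9] to a leader.

**Lemma 4.1.** *If sweeps $k,\dots,k'-1$ are small and some leader at $k$ is steep at $k$, then $k'-k\le U_k/(ma)$.*

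**Proof.** Suppose that this leader has succeeded in sweeps $k,\dots,l-1$, where $k\le l<k'$. Then it has remained a leader. Every poll in sweep $l$ therefore takes place within distance
$$m\sum_{s=k}^{l}\bar\alpha_s\le\frac{m\gamma}{\gamma-1}\bar\alpha_l\le\delta$$
of $x_k$, and the leader succeeds again by Lemma 3.2. By induction, $\gamma^{k'-k}\bar\alpha_k=\bar\alpha_{k'}\le A$. The claim follows from $\log(A/\bar\alpha_k)\le U_k/m$. □

**Lemma 4.2.** *Let $m\ge2$ and $a\ge(m-2)b$. Suppose that sweeps $k,\dots,k'$ are small and that no leader is steep at any of these indices. Then*
$$\Psi_{k'}\le\Psi_k\qquad\text{and}\qquad k'-k\le C(1+\Psi_k)^r,$$
*where $r=1$ if $a>(m-2)b$, and $r=2$ otherwise.*

**Proof.** Let $k\le l<k'$. Choose a leader $i_*$ at $l+1$, and let $s\ge1$ be the number of blocks steep at $l+1$. These blocks differ from $i_*$, and they succeed in sweep $l$ by (S1). Hence
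$$\begin{aligned}\Psi_{l+1}&\le\sum_{i\ne i_*}\log\frac A{\alpha_l^i}-sa+(m-1-s)b\\&\le\Psi_l-[a-(m-2)b]-(s-1)(a+b).\end{aligned}\tag{4.2}$$
This proves monotonicity and settles the case $a>(m-2)b$.

Now let $a=(m-2)b$. By (4.2), at most $\Psi_k/a$ indices in $(k,k']$ have two or more steep blocks. Consider a string of consecutive indices, starting at $l$, that each have exactly one. By (S2), it is the same block $i$ throughout, and by (S1) it always succeeds. Since $i$ is not a leader, the string has length at most
$$a^{-1}\log(A/\alpha_l^i)\le\Psi_l/a\le\Psi_k/a.$$
Thus $k'-k\le(1+\Psi_k/a)^2$. □

**Proposition 4.1.** *We have $K_\epsilon=O(N)$ if $a>(m-1)b$, $K_\epsilon=O(N^2)$ if $a=(m-1)b$, and $K_\epsilon\le\exp(O(N))$ if $a\ge(m-2)b$. The implied constants depend only on $m,\gamma,\theta$, and $A/\alpha_0$.*

**Proof.** It suffices to bound $K$. By (S1) and (S2), a small sweep satisfies
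$$U_{k+1}\le U_k-[a-(m-1)b].\tag{4.3}$$
If $a>(m-1)b$, then $0\le U_K\le U_0+mbN-(K-N)[a-(m-1)b]$, so $K=O(N)$. This covers $m=1$.

Let $m\ge2$ and $a\ge(m-2)b$. The small sweeps form at most $N+1$ maximal intervals. In one such interval $[k_1,k_2)$, let $k_*$ be the first index with a steep leader, or $k_*=k_2$ if there is none. Lemma 4.2, applied to $k_1,\dots,k_*-1$ when $k_*>k_1$, gives
$$k_*-k_1\le C(1+U_{k_1})^r,\qquad U_{k_*}\le2U_{k_1}+mb.$$
Lemma 4.1 gives $k_2-k_*\le U_{k_*}/(ma)$, and hence $U_{k_2}\le(1+b/a)U_{k_*}$. Therefore
$$k_2-k_1\le C(1+U_{k_1})^r,\qquad1+U_{k_2}\le C(1+U_{k_1}).\tag{4.4}$$
Each interval and each large sweep multiplies $1+U$ by at most a constant. Summing the lengths in (4.4) gives $K\le\exp(O(N))$.

Finally, if $a=(m-1)b$, then $r=1$, and (4.3) gives $U_k\le U_0+mbN$ for all $k\le K$. Each interval then has length $O(N)$, so $K=O(N^2)$. □

### 4.3 A relay of coordinates and lower bounds

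In the following example the coordinates move in turn, and each loses step size while it waits. The gates that pass the turn along are in the spirit of the chain functions of [3].

**Proposition 4.2.** *Consider coordinate blocks with $p=2$, $m\ge2$, and $a\le(m-1)b$. There is $L_0=L_0(c,\theta)$ such that the following holds for $L\ge L_0$ and small $\epsilon$. On some function satisfying Assumptions 3.1 and 3.2, every run has $K_\epsilon=\Omega(\epsilon^{-4})$ if $a=(m-1)b$, and $K_\epsilon\ge\exp(\Omega(\epsilon^{-2}))$ if $a<(m-1)b$.*

**Proof.** *Construction.* We may take $x_0=0$. Put $w=12/c$ and $\Lambda=4c/\theta^2$. Let $\ell>6w$ be a large constant, fixed below. Define two continuous trapezoidal functions:

- $\sigma$ equals $1$ on $[3w,\ell-1/\Lambda]$ and vanishes outside $(2w,\ell)$;
- $\varphi$ equals $1$ on $[-w,3w]$ and vanishes outside $(-2w,4w)$.

Let $G$ be smooth and nondecreasing, equal to $0$ up to $\ell-2w$ and to $1$ from $\ell-w$ on. We take $G'\le2/w$ and a shape independent of $\ell$.

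For $j=0,\dots,J$, let $\xi_j(x)$ be coordinate number $1+(j\bmod m)$ of $x$, minus $\ell\lfloor j/m\rfloor$. With the convention $G(\xi_{-1})=1$, set
$$F(x)=-\sum_{j=0}^J\left[\int_{-\infty}^{\xi_j}\sigma+G(\xi_{j-1})\int_{-\infty}^{\xi_j}\varphi\right].$$
Then $-(J+1)(\ell+5w)\le F\le0$. Each partial derivative contains at most one nonzero term involving each of $\sigma$, $\varphi$, and $G'$. Consequently $-12\le\partial_iF\le0$, and $\nabla F$ has a Lipschitz constant $L_0(c,\theta)$. By (3.1), in any run on $F$ the coordinates are nondecreasing, and accepted steps are shorter than $w$.

Suppose that $x\ge0$ and $\xi_J\le\ell-w$. Let $j$ be the first index with $\xi_j\le\ell-w$. Then $G(\xi_{j-1})=1$ and $\xi_j>-w$. As $\sigma+\varphi\ge1$ on $[-w,\ell-w]$, we get $\|\nabla F(x)\|\ge1$.

Take $f(x)=4\epsilon^2F(x/(2\epsilon))$, with $J+1=\lfloor\Delta/(4\epsilon^2(\ell+5w))\rfloor$. Since $p=2$, runs on $f$ are rescaled runs on $F$. For a run on $F$ with any initial step size, let
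$$k_j=\inf\{k:\xi_j(x_k)>\ell-2w\}.$$
Then $K_\epsilon\ge k_J$, and we may assume that $k_J<\infty$.

*Waiting.* While $\xi_{j-1}\le\ell-2w$, the slope along $\xi_j$ vanishes on $[0,2w]$. The coordinate therefore stops once $\xi_j\in[0,w)$. Thus $\xi_j(x_k)<w$ for $k<k_{j-1}$, and $T_j=k_j-k_{j-1}\ge1$ for $1\le j\le J$.

*Stopping.* Let $3w\le\xi_j<\ell$ and $d=\ell-\xi_j$. A step of length $\alpha$ with $\theta\alpha\le d$ decreases $F$ by at least
$$\int_0^{\theta\alpha}\min\{1,\Lambda s\}\,ds\ge\frac{\theta\alpha}2\min\{1,\Lambda\theta\alpha\}.$$
This exceeds $c\alpha^2$ if $\alpha<\theta/(2c)$. Hence, with $\beta=\theta^2/(2c)$, the step size after any failure satisfies
$$\alpha\ge\min\{d,\beta\}.\tag{4.5}$$
Successes preserve (4.5). Until (4.5) first holds, all polls in this range succeed and cover less than $\beta\gamma/(\gamma-1)$ in total. For large $\ell$, inequality (4.5) therefore holds from index $k_j$ until $\xi_j\ge\ell$.

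*Recovery.* Let $j+m\le J$ and $k'=k_{j+m-1}-1$. By the last two paragraphs, the coordinate of $\xi_j$ succeeds at most $2w/\beta+1$ times in sweeps $k_j,\dots,k'-1$. Its step size at $k_j$ is below $\gamma w$. Its step size $\alpha'$ at $k'$ thus satisfies
$$\log(w/\alpha')\ge b\,(T_{j+1}+\dots+T_{j+m-1})-C_1,$$
where $C_1$ is independent of $\ell$.

At $k'$ we have $\xi_{j+m}<w$. In the next $\max\{0,\lfloor a^{-1}\log(w/\alpha')\rfloor\}$ sweeps, the coordinate moves at most $w/(\gamma-1)$. Afterwards it moves less than $w$ per sweep. Hence
$$T_{j+m}\ge\frac ba\,(T_{j+1}+\dots+T_{j+m-1})+\frac\ell w-C_2,$$
where $C_2$ is independent of $\ell$.

Fix $\ell$ so large that also $\ell/w\ge C_2+1$, and put $\lambda=(m-1)b/a\ge1$. Induction on $q$ gives $T_j\ge1+\lambda+\dots+\lambda^q$ whenever $q(m-1)<j\le J$. So $k_J=\Omega(J^2)$ if $\lambda=1$, and $k_J\ge\exp(\Omega(J))$ if $\lambda>1$. Since $J=\Theta(\epsilon^{-2})$, the proposition follows. □

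### 4.4 A non-convergent example

We now take coordinate blocks, any $p>1$, and $a<(m-2)b$. Put $M=m-1\ge2$ and name the variables $t,y_1,\dots,y_M$.

The variable $t$ will shuttle among zones centered at $10,20,\dots,10M$. In zone $i$ we will have $\partial f/\partial y_i\approx1$. During a visit to that zone the step size of $y_i$ grows, but it starts so small that $y_i$ hardly moves. During the next visit, $y_i$ is lowered slightly along a gentle slope. Its step size then shrinks until $t$ returns.

**The schedule.** Let $(i_j)_{j\in\mathbb Z}$ repeat the pattern $1,2,\dots,M,M-1,\dots,2$, of period $2M-2$. Visit $j$ takes place in zone $i_j$. Let $j^-$ and $j^+$ denote the previous and next visits to that zone. In the next lemma, $V_j$ is the intended duration of visit $j$, and $R_j$ is the intended depth of $y_{i_j}$ at its end.

**Lemma 4.3.** *There are $\lambda>1$, $\omega\in(0,1)$, and $V_j>0$, with $\lambda^{-j}V_j$ of period $2M-2$, such that*
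$$R_j:=b\Big(\sum_{j^-<l<j}V_l-\omega V_{j^-+1}\Big)-aV_j\quad\text{satisfies}\quad0<R_j<a\omega V_{j+1}.$$

**Proof.** Choose $\omega_0\in(0,1)$ with $M-1-\omega_0>a/b$. On sequences of period $2M-2$, define
$$(B_\lambda w)_j=\sum_{j^-<l<j}\lambda^{l-j}w_l-\omega_0\lambda^{j^-+1-j}w_{j^-+1}.$$
This matrix is nonnegative. It is irreducible because $w_{j-1}$ has a positive coefficient in row $j$.

Each integer lies in exactly $M-1$ of the intervals $(j^-,j)$ and is the first integer of exactly one. So all column sums of $B_1$ equal $M-1-\omega_0$, which is therefore its spectral radius. Since $B_\lambda\to0$ as $\lambda\to\infty$, the spectral radius equals $a/b$ for some $\lambda>1$.

Let $w$ be a positive Perron eigenvector for this $\lambda$, and put $V_j=\lambda^jw_j$. Then $R_j=b(\omega_0-\omega)V_{j^-+1}$, so any $\omega$ slightly below $\omega_0$ works. □

Let $q=q(i,j)$ be the largest index $q\le j-2$ with $i_q=i$. The intended depth of $y_i$ at the start of visit $j$ is
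$$H_j^i=\begin{cases}R_{j-1}&\text{if }i=i_{j-1},\\ b\big(\sum_{q<l<j}V_l-\omega V_{q+1}\big)&\text{otherwise.}\end{cases}$$
The ratios $H_j^i/V_j$ are positive and periodic in $j$. The definitions give
$$H_{j+1}^i=\begin{cases}H_j^i-aV_j&\text{if }i=i_j,\\ b(1-\omega)V_j&\text{if }i=i_{j-1},\\ H_j^i+bV_j&\text{otherwise.}\end{cases}\tag{4.6}$$

**The function.** Let $J$ be a large index with $i_J=1$. For $j\ge J$, choose an integer power $\beta_j$ of $\theta$ with $\theta<\nu\beta_jV_j\le1$, where $\nu$ comes from Lemma 3.3. Set
$$\tau_j=c\beta_j^{p-1},\qquad\sigma_j=c\beta_j^{2(p-1)},\qquad\ell_j^{\rm in}=\omega\nu\beta_jV_j,\qquad\ell_j^{\rm out}=(1-\omega)\nu\beta_jV_j.$$
By (3.1), the slopes $\tau_j$ and $\sigma_j$ accept exactly the steps shorter than $\beta_j$ and $\beta_j^2$, respectively.

Introduce the entry and exit coordinates
$$u_j=(i_j-i_{j-1})(t-10i_j),\qquad v_j=(i_{j+1}-i_j)(t-10i_j),$$
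with the exception that $u_J=t-10$. Then $|u_j|=|v_j|$ and $u_{j+1}=v_j-10$.

For a fixed $j$, abbreviate $u=u_j$, $v=v_j$, and $z=y_{i_{j-1}}$. Visit $j$ will lower $z$ from about $z^0=1/(j-1)$ to about $z^1=1/(j-1)^+$, a distance of order $j^{-2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and has support in $(-5,5)$. Choose the following smooth functions of one variable so that their derivatives of each fixed order are bounded by a polynomial in $j$. Rescaled cutoffs and their primitives suffice.

- $P^{\rm in}$ and $P^{\rm out}$ are odd, with derivatives in $[1,j]$. For $\ell=\ell_j^{\rm in}$ and $\ell=\ell_j^{\rm out}$, respectively, the derivative is $1$ on $[-\ell,\ell]$ and is $j$ outside $[-\ell-1/j,\ell+1/j]$.
- $\psi$ is nondecreasing, equals $0$ for $z\le z^1+j^{-3}$, and equals $1$ for $z\ge z^0-4j^{-3}$.
- $Q_1$ vanishes for $z\le z^1$. Its derivative lies in $[0,1]$, equals $1$ on $[z^0-3j^{-3},z^0+j^{-3}]$, and vanishes for $z\ge z^0+2j^{-3}$.
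- $Q_2$ vanishes for $z\le z^1$. Its derivative lies in $[0,1]$, equals $1$ on $[z^1+j^{-4}/2,z^0-3j^{-3}]$, and vanishes for $z\ge z^0-2j^{-3}$.

Define
$$\begin{aligned}h_j(t,z)={}&\psi(z)\big[\tau_j(10j-P^{\rm in}(u))+\sigma_jz\big]-(1-\psi(z))\,\tau_jP^{\rm out}(v)\\&+\tau_j\big[\chi(2ju)Q_1(z)+\chi(ju)Q_2(z)\big].\end{aligned}\tag{4.7}$$
Since $Q_1,Q_2=O(j^{-2})$, the $t$-derivative of the second line is $O(\tau_j/j)$. That line vanishes for $|u|\ge5/j$. For $|u|\le3$, the offset $10j$ ensures that $\partial_zh_j\ge0$ for all $z$. Moreover, $\partial_zh_j$ is exponentially small in $j$, uniformly in $z$, and vanishes for $z\le z^1$.

Let $\phi_0,\dots,\phi_M$ be a smooth partition of unity on $\mathbb R$ with $\phi_i=1$ on $[10i-3,10i+3]$, $\phi_0=1$ for $t\le3$, and $\phi_M=1$ for $t\ge10M-3$. For $i<M$, only $\phi_i$ and $\phi_{i+1}$ are nonzero on $[10i+3,10i+7]$. We require $\phi_{i+1}'\ge0$ there, with strict inequality on $[10i+4,10i+6]$. Set
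$$f=f_{\rm init}+\sum_{i=1}^M\phi_i(t)y_i+\sum_{j\ge J}\chi(u_j)\,\chi\big(j^3(y_{i_j}-1/j)\big)\,h_j(t,y_{i_{j-1}}).\tag{4.8}$$

The first term prepares the initial depths:
$$f_{\rm init}=\phi_0(t)\Big[\frac1{J-1}+c\sum_{i=1}^Me^{-(p-1)H_J^i}y_i\Big]-c\,(C_*V_J)^{1-p}\chi(t)P_*(t).$$
Here $P_*$ is defined like $P^{\rm in}$ with $\ell=1$ and $j=J$, and $C_*$ is a large constant independent of $J$.

On a bounded set, every derivative of the $j$th summand of the series in (4.8) is exponentially small in $j$. Hence $f\in C^\infty$. For large $J$ these summands have disjoint supports, so
$$f=y_{i_j}+h_j(t,z)\qquad\text{if }|u_j|\le3\text{ and }|y_{i_j}-1/j|\le4j^{-3}.\tag{4.9}$$

**The runs.** A run is in *state $j$* at the start of a sweep if $-2\le u_j\le-3/2$, the depth of $t$ has absolute value at most $j^2$, and each $y_i$ satisfies
$$\Big|y_i-\frac1{q^+}\Big|\le2\sum_{q<l<j}l^{-4},\qquad|\operatorname{depth}(y_i)-H_j^i|\le\eta\sum_{q<l<j}V_l,\tag{4.10}$$
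where $q=q(i,j)$. These sums have fewer than $2M$ terms. By periodicity, we can fix $\eta>0$ so that, for all $j$,
$$\eta\sum_{j-2M\le l<j}V_l\le\frac12\min\Big\{\min_iH_j^i,\ \min_iH_{j+1}^i,\ a\omega V_j-R_{j-1}\Big\}.\tag{4.11}$$

**Lemma 4.4.** *If $J$ is large enough, every run in state $j\ge J$ later reaches state $j+1$.*

**Proof.** Asymptotic notation refers to $j\to\infty$, uniformly over runs and over large $J\le j$. We make three preliminary observations and then follow the visit through four phases.

*Step lengths.* All $y_i$ will stay in $[0,2/J]$. There $|\partial_tf|=O(1/J)$ for every $t$, so accepted steps of $t$ are shorter than $1/2$. Thus only slopes within distance $1/2$ matter. By (3.1) and (4.9), accepted steps of $t$ and $z$ are exponentially small while $|u|\le5/2$.

*Crossing times.* Suppose that $t$ enters an interval with depth $o(V_j)$. Since $\beta_j=\Theta(1/V_j)$, Lemma 3.3 gives two rules.

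**(C1)** Crossing takes $o(V_j)$ sweeps if the length is $O(1/j)$ and the slope is at least $\tau_j/2$. The same holds if the length is bounded and the slope is $\Omega(j\tau_j)$.

**(C2)** Crossing takes $\ell/(\nu\beta_j)+o(V_j)$ sweeps if the length is $\ell\le1$ and the slope is exactly $\tau_j$.

Exponentially small neighborhoods of the endpoints are covered by (C1). By Lemma 3.3(a), the condition on the depth passes from one interval to the next.

*Frozen coordinates.* A coordinate whose depth stays $\Omega(V_j)$ for $O(V_j)$ sweeps moves by an exponentially small amount. We call it frozen. By (4.6) and (4.11), $y_{i_j}$ is frozen for the first $V_j+H_{j+1}^{i_j}/(4a)$ sweeps, whatever the outcomes of its polls. The phases below total only $(1+o(1))V_j$ sweeps, so we may use this fact throughout.

In Phases 1–3, formula (4.9) applies. Hence $y_{i_j}$ succeeds in every sweep, and every $y_i$ with $i\notin\{i_j,i_{j-1}\}$ fails.

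*Phase 1: until $u\ge-3/j$.* For $|z-z^0|\le2j^{-3}$ and $u\le-5/(2j)$, we have $\psi(z)=1$ and $\partial_zh_j=\sigma_j$. Initially $z=z^0+O(j^{-4})$. So $z$ succeeds exactly when its step size is below $\beta_j^2$, and it moves at most $2V_j\beta_j^2$ in $2V_j$ sweeps.

Meanwhile $u$ increases. By (C1) and (C2), the phase lasts $(\omega+o(1))V_j$ sweeps. By (4.11), the initial depth of $z$ is below $a\omega V_j$ by a fixed multiple of $V_j$. Lemma 3.3(a) shows that $z$ ends the phase with step size at least $\theta\beta_j^2$. Its depth is then $O(j)$.

*Phase 2: until $z\le z^1+j^{-4}$.* The coordinate $z$ never increases. As long as $z>z^0-3j^{-3}$, we have $\psi(z)=1$ and $\partial_zh_j\ge\sigma_j$ nearby. So $u$ keeps increasing, and the depth of $z$ stays $O(j)$. Within $o(V_j)$ sweeps, either $u$ reaches $-1/j$ or $z$ reaches $z^0-3j^{-3}$. Consider the first time that one of these happens.

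In the first case, $\partial_zh_j\ge\tau_j$ from the current $z$ down to $z^1+j^{-4}/2$, as long as $|u|\le2/j$. In the second case, the same holds as long as $|u|\le4/j$. In either case $u$ is at distance $\Omega(1/j)$ from the boundary of the relevant strip.

In these strips $|\partial_th_j|\le2\tau_j$, so the steps of $t$ are $O(\beta_j)$. Leaving the strip would take $\Omega(V_j/j)$ sweeps. By Lemma 3.3(a), $z$ completes its descent in only $O(V_j/j^2)$ sweeps.

Thus Phase 2 lasts $o(V_j)$ sweeps. It ends with $|u|\le4/j$ and with the depths of $t$ and $z$ both $o(V_j)$.

*Phase 3: until $v\ge2$.* Now $\psi(z)=0$, so $v$ increases. By (C1) and (C2), it passes $5/j$ after $o(V_j)$ sweeps, and the phase lasts $(1-\omega+o(1))V_j$ sweeps. At the end, the step size of $t$ is $\Omega(\beta_j)$.

The coordinate $z$ can fall below $z^1$ by at most one exponentially small step, so $|z-z^1|\le j^{-4}$. Once $v\ge5/j$, the function $h_j$ is nondecreasing in $z$ and constant for $z\le z^1+j^{-3}$. From then on, every poll of $z$ in this phase fails. Its final depth is therefore $b(1-\omega)V_j+o(V_j)$.

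*Phase 4: until $v\ge8$.* Phases 1–3 took $(1+o(1))V_j$ sweeps. By (4.6), (4.10), and (4.11), each $y_i$ now has depth at least $H_{j+1}^i/2-o(V_j)$. All of them are therefore frozen for another $\Omega(V_j)$ sweeps. In particular,
$$y_{i_j}=\frac1j+O(j^{-4}),\qquad y_{i_{j+1}}=\frac1{j+1}+O(j^{-4}).$$

The term $\sum_i\phi_iy_i$ thus has nonnegative slope in the direction of increasing $v$. On $[4,6]$ this slope is $\Omega(j^{-2})$, which dominates the exponentially small terms. On $[3/2,4]$, the term $h_j$ contributes the slope $j\tau_j$. On $[6,17/2]$, the term $h_{j+1}$ contributes $(j+1)\tau_{j+1}$.

By (C1), the phase lasts $o(V_j)$ sweeps. It ends with $-2\le u_{j+1}\le-3/2$ and with $t$ at depth $O(j)$.

*Conclusion.* For $i\ne i_{j-1}$, we have $q(i,j+1)=q(i,j)$. The two errors in (4.10) have grown by an exponentially small amount and by $o(V_j)$, while their allowances grow by $2j^{-4}$ and $\eta V_j$. For $i=i_{j-1}$, we have $q(i,j+1)=j-1$, and Phases 3 and 4 give errors of at most $2j^{-4}$ and $o(V_j)$. Hence the run is in state $j+1$. □

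**Lemma 4.5.** *If $C_*$ and then $J$ are large enough, every run starting in*
$$X_0=\big\{(t,y):|t|<1/2,\ |y_i-1/q(i,J)^+|<J^{-4}\text{ for all }i\big\}$$
*reaches state $J$, and $\partial_tf<0$ at all earlier iterates.*

**Proof.** The variable $t$ increases, with steps shorter than $1/(C_*V_J)$ while $|t|\le3/4$. Reaching $t\ge2$ therefore takes at least $C_*V_J/4$ sweeps. By Lemma 3.3(a), it takes $O(V_J)$ sweeps.

During this time $f$ is affine in $y$, and $y_i$ succeeds exactly when its depth exceeds $H_J^i$. For large $C_*$, there is enough time for each depth to come within $a+b$ of $H_J^i$, where it stays. Each $y_i$ moves by an exponentially small amount.

The passage from $t=2$ to $t=8$ is as in Phase 4, with the bracket in $f_{\rm init}$ playing the role of $y_{i_j}$. It takes $o(V_J)$ sweeps, during which all $y_i$ are frozen. This gives state $J$. The slope along $t$ is positive throughout. □

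### 4.5 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** (a) The condition $\gamma\theta^{m-2}\ge1$ means $a\ge(m-2)b$. The proof of Proposition 4.1 applies from any starting index $k_0$, with the same $A$ and with $U_{k_0}$ in place of $U_0$. Thus, for all $\epsilon>0$ and all $k_0$, some $k\ge k_0$ has $\|\nabla f(x_k)\|\le\epsilon$.

(b) Take $f$ from (4.8). By Lemmas 4.4 and 4.5, every run from $X_0$ passes through all states $j\ge J$. From state $J$ on, we have $t\ge8$ and $y\in[0,1]^M$. For large $J$, this gives
$$\sum_{i=1}^M\frac{\partial f}{\partial y_i}\ge\frac12,\qquad\text{so}\qquad\|\nabla f(x_k)\|\ge\frac1{2\sqrt M}.$$
The finitely many earlier gradients are nonzero by Lemma 4.5.

All these runs lie in one bounded set. Their accepted steps are shorter than $1$, so their step sizes are at most $\max\{\alpha_0,\gamma\}$. Hence one open ball contains all trial points. Use a smooth cutoff to leave $f$ unchanged on that ball and to make it equal to $\|x\|^2$ outside a larger one. The runs are unaffected, and the new function is coercive and $C^\infty$ with Lipschitz gradient. □

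**Proof of Theorem 4.2.** For $p=2$, equation (4.1) gives $N=O(\epsilon^{-2})$, so Proposition 4.1 yields the upper bounds. Proposition 4.2 yields the second and third lower bounds.

For the first lower bound, take $x_0=0$ and let $f$ depend on one coordinate. Give it slope $2\epsilon$ on $[0,\Delta/(4\epsilon)]$, tapering to zero at rate $L$ on both sides. Assumptions 3.1 and 3.2 hold for small $\epsilon$. Accepted steps are shorter than $2\epsilon/c$, so $K_\epsilon\ge c\Delta/(8\epsilon^2)$. □

## 5 Extensions concerning the full limit

For $m=1$, the lower limit in Theorem 4.1(a) is a full limit [9]. Under the same assumptions, this is false for every $m\ge2$.

**Proposition 5.1.** *Consider coordinate blocks with $m\ge2$, polled in a fixed cyclic order, under Assumption 2.2. For any $\alpha_0,\gamma,\theta$, there is a $C^\infty$ function satisfying Assumptions 3.1 and 3.2 on which the run from the origin is unbounded and has $\limsup_k\|\nabla f(x_k)\|\ge1$.*

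**Proof.** We use only two variables. With $\chi$ as in Section 4.4 and $D\ge5$, let
$$f(t,y)=-\int_0^ts+\sum_{j\ge1}\chi(t-4jD)\sin(y-\hat y_j),\qquad0<s\le1.$$
The partial derivatives are bounded independently of $s$, $D$, and the $\hat y_j$. By (3.1), all step sizes are then bounded by a constant $B$. Put $D=5+2B$.

Let $s=1$ on $(-\infty,D]$ and $s=2^{-j}$ on $[(4j-1)D,(4j+1)D]$. On the gap $[(4j-3)D,(4j-1)D]$, let $s$ take values in $[s_j,2^{1-j}]$ and equal $s_j$ on the middle half, where $s_j\in(0,2^{-j})$. We can make $s$ smooth with bounded derivative. Assumptions 3.1 and 3.2 then hold.

We choose $s_j$ and $\hat y_j$ inductively. Suppose that the run has just reached $t\ge4(j-1)D+5+B$, as it does for $j=1$. No trial point has yet entered the $j$th gap. Let $\hat y_j$ be the current value of $y$. As long as $t<4jD+5+B$ and
$$|y-\hat y_j|\le2^{-j-1}/\max|\chi'|,\tag{5.1}$$
the slope along $t$ lies between $s/2$ and $2s$ within distance $B$. So $t$ increases.

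Let $s_j\to0$ with $j$ fixed. Crossing the gap takes $\Omega(s_j^{-1/(p-1)})$ sweeps, and $y$ fails in all of them. By Lemma 3.3(a), the remaining passage to $4jD+5+B$ takes only $O(\log(1/s_j))$ sweeps. The largest possible displacement of $y$ in that many sweeps tends to zero. We can therefore fix $s_j$ so that (5.1) holds throughout, which continues the induction.

The accepted steps of $t$ tend to zero. So for every large $j$, some iterate has $|t-4jD|\le4$. At these iterates, $\partial_yf=\cos(y-\hat y_j)\to1$. □

For convex functions, the crossing argument of [9] can be adapted to any number of blocks.

**Theorem 5.1.** *Let $f$ be convex, and let Assumptions 2.1, 2.2, 3.1, and 3.2 hold. For any $m$, $\gamma>1$, and $\theta\in(0,1)$, every limit point of a run minimizes $f$. If the run has a limit point, then $\lim_k\|\nabla f(x_k)\|=0$.*

**Proof.** Suppose that $x_{k_j}\to x^*$ and $g^*=\nabla f(x^*)\ne0$. The set $I=\{i:g^i(x^*)>0\}$ is nonempty. Put $\mu=\min_{i\in I}g^i(x^*)/4$. By Lemmas 3.1 and 3.2, all blocks in $I$ succeed in every sufficiently late sweep with $\|\nabla f(x_k)-g^*\|\le\mu$.

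Since the step sizes tend to zero, for large $j$ there is a first $n_j>k_j$ with $\|\nabla f(x_{n_j})-g^*\|>\mu$. Between $k_j$ and $n_j$, each block in $I$ moves at most $\bar\alpha_{n_j}/(\gamma-1)$, which tends to zero. Every direction $d$ of the other blocks satisfies $d^{\mathsf T}g^*\ge0$. Hence
$$\liminf_j\,(x_{n_j}-x^*)^{\mathsf T}g^*\ge0.$$

For a convex function with $L$-Lipschitz gradient, [15, Theorem 2.1.5] gives
$$f(x)\ge f(x^*)+(x-x^*)^{\mathsf T}g^*+\frac1{2L}\|\nabla f(x)-g^*\|^2.\tag{5.2}$$
Thus $\liminf_jf(x_{n_j})\ge f(x^*)+\mu^2/(2L)$. This is impossible, because $f(x_k)$ decreases to $f(x^*)$.

Therefore $g^*=0$, and $x^*$ is a minimizer. Taking $x=x_k$ in (5.2) now gives $\nabla f(x_k)\to0$. □

## 6 Concluding remarks

With one step size, the factors $\gamma$ and $\theta$ affect only the constants in the classical guarantees. With $m$ independent step sizes, they decide whether those guarantees hold. Convergence is ensured by $\gamma\theta^{m-2}\ge1$, and for $p=2$ the order $\epsilon^{-2}$ is ensured by $\gamma\theta^{m-1}>1$. Both conditions are sharp for coordinate blocks. The choice $\theta=\gamma^{-1/m}$ satisfies both without any other change to the method.

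Our negative results are worst-case statements about Algorithm 2.1. They do not directly cover solvers that rotate the directions, safeguard the step sizes, or accept steps violating (2.1). Two questions remain open.

- The function in Theorem 4.1(b) is built from smooth cutoffs. Can the same failure occur for a coercive real-analytic function, or for a polynomial?
- Theorem 5.1 provides no rate. What is the worst-case complexity on convex functions when $\gamma\theta^{m-1}\le1$?

## References

[1] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optim. Eng.*, 5:101–122, 2004.

[2] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. *arXiv:2302.05274*, 2023.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

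[4] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009.

[5] A. Ding, T. H. Tran, and L. N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. *arXiv:2609.11567*, 2026.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. *EURO J. Comput. Optim.*, 13, 2025.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[8] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013. (Chapter 8 contains the Perron–Frobenius theory used in Lemma 4.3.)

[9] C. Huang and Z. Zhang. Gradient convergence of direct search based on sufficient decrease. Manuscript, February 2026.

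[10] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. *arXiv:2606.01320*, 2026.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[12] H. Li and Z. Zhang. BDS: Blockwise Direct Search. Software package.

[13] I. Loshchilov, M. Schoenauer, and M. Sebag. Adaptive coordinate descent. In *Proceedings of GECCO 2011*, pages 885–892. ACM, 2011.

[14] S. Lucidi and M. Sciandrone. On the global convergence of derivative-free methods for unconstrained optimization. *SIAM J. Optim.*, 13:97–116, 2002.

[15] Yu. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, Boston, 2004.

[16] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.*, 4:193–201, 1973.

[17] H. H. Rosenbrock. An automatic method for finding the greatest or least value of a function. *Comput. J.*, 3:175–184, 1960.

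[18] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.
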